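# The Computational Threshold for Gaussian Graphical Model Selection from Size Constrained Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much computation is needed to learn a Gaussian graphical model on $p$ variables when each measurement reveals at most $r$ of them. If $r=p^{1-o(1)}$, a covering design learns all bounded degree models in polynomial time, with an exponent that does not depend on the degree. Our main result is a converse under the randomized Exponential Time Hypothesis. For every $\varepsilon>0$ and every $c$, there is a constant $d$ such that no algorithm, even an interactive one, learns degree $d$ models in time $p^c$ from measurements of size $p^{1-\varepsilon}$. The hard models have polynomial condition number and partial correlations of magnitude at least $1/5$ on every edge, and a fixed polynomial amount of data determines their graphs. For $r=O(d)$, we show under Gap-ETH that the exponent of exhaustive search is optimal up to a constant factor.**

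***Index Terms*—Gaussian graphical models, active learning, computational complexity, combinatorial designs**

## I. Introduction

The graph of a Gaussian graphical model records which variables of a system interact directly. If all $p$ variables can be observed together and polynomially many samples are available, finding this graph is computationally easy: one inverts the sample covariance matrix. In applications such as neural imaging and sensor networks, however, only some of the variables can be recorded at once.

Dasarathy [1] formalized this situation by allowing at most $r$ variables per measurement. Under a strong faithfulness assumption, he bounded the data requirement using combinatorial designs and showed that interaction can reduce it. His algorithms search over all conditioning sets of size up to the degree $d$, which takes time $p^{\Theta(d)}$. Related work treats active sampling [2], [3], covariances with unobserved entries [4], and covariance queries on graphs of small treewidth [5].

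In this paper, we ask whether a size constraint can be paid for with a polynomial amount of extra work, or whether it makes the problem intractable. Following [6], [7], we assume that the degree is bounded and that the edges are not weak, and we allow ill-conditioned models. Under the randomized Exponential Time Hypothesis, we find a sharp answer:

> For $r=p^{\alpha+o(1)}$, all bounded degree models can be learnt in polynomial time with one fixed exponent if and only if $\alpha=1$.

Thus an instrument that records any $p^{0.99}$ variables of our choice cannot be used efficiently in place of one that records all $p$. The obstacle is computational, since a fixed polynomial amount of data suffices as soon as $r\ge d+1$. The hard task is deciding what to measure.

To our knowledge, this is the first computational lower bound for the problem of [1]. Evidence of hardness for related fully observed problems, such as [8], rests on average-case assumptions and concerns small sample sizes. Ours rests on a worst-case assumption and lets the algorithm take as many samples as it has time for. The closest result in spirit is that of Foster, Kale and Karloff [9]. They reduce set cover to online sparse regression with limited feature access. There the data are adversarial, the sparsity grows with the input, and the budget exceeds the sparsity by a logarithmic factor. Here the data are exactly Gaussian, the degree is constant, and the budget is $p^{1-\varepsilon}$.

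Our proof passes through the problem of deleting few equations to make a linear system consistent [10]. When the number of deletions is a fixed parameter, constant factor approximation is known to be hard [11]–[14]. When that number may grow, Song recently obtained nearly linear hardness factors for nearest codeword; see [15]. These results do not supply what we need: a constant against a nearly linear number of deletions, over the reals, stable under small errors, and with each unknown in boundedly many equations. We therefore construct such systems directly.

The construction borrows several ideas. Agreement tests between large partial assignments appear in [12], and random codes with few collisions in [13]. Our bounds on cancellation adapt the $\ell_1$ argument of [16]. The amplification step modifies the self-composition of [10], [11], and the degree reduction is that of [17].

## II. Problem Setup and Notation

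Let $X\sim\mathcal N(0,\Sigma)$ be a random vector in $\mathbb R^p$ with concentration matrix $\Omega=\Sigma^{-1}$. Its graph $G=([p],E)$ joins $i\ne j$ when $\Omega_{ij}\neq0$, and $N(i)$ denotes the neighborhood of $i$. For $S\subseteq[p]$, write $\Sigma(S)$ for the covariance of $X_S$, and $\Omega^S=\Sigma(S)^{-1}$. Since $\Omega^S$ is a Schur complement of $\Omega$,
$$x^\intercal\Omega^Sx=\min\{z^\intercal\Omega z:\ z_S=x\}.\tag{1}$$

For $\kappa\in(0,1)$ and $\Lambda\ge2$, let $\mathcal G(p,d,\kappa,\Lambda)$ be the class of models that satisfy the following.

(A1) Every vertex has degree at most $d$.

(A2) $|\Omega_{ij}|\ge\kappa\sqrt{\Omega_{ii}\Omega_{jj}}$ for every $\{i,j\}\in E$.

(A3) $I\preceq\Omega\preceq\Lambda I$.

An *$r$-constrained algorithm* repeatedly chooses a set $S$ with $|S|\le r$ and receives a fresh copy of $X_S$. Its choices may be random and may depend on earlier observations. We count time in the usual bit model. Observations are rounded to a precision that the algorithm requests, and each bit read costs one step.

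**Definition 1** (Tractability). *An algorithm learns a class in time $T$ if, on every model in the class, it outputs $E$ within $T$ steps with probability at least $2/3$. A measurement size $r=r(p)$ is tractable if there is an exponent $c$ such that, for all fixed $d$ and $\kappa$, some $r$-constrained algorithm learns $\mathcal G(p,d,\kappa,\Lambda)$ in time $O((p\log\Lambda)^c)$ for all large $p$ and all $\Lambda$. The implied constant may depend on $d$ and $\kappa$.*

The *randomized Exponential Time Hypothesis* (rETH; cf. [18]) states that, for some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{c_0n})$. Throughout, an $O(1)$ in an exponent denotes an absolute constant.

## III. The Case of $r=p^{1-o(1)}$

We begin with the positive results. The designs in [1] cover all pairs of variables. We use a family $\mathcal F$ of sets of size at most $r$ such that every set of $d+1$ variables lies in some member.

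**Algorithm 1**

1. For each $S\in\mathcal F$, draw $n$ samples of $X_S$. Let $\widehat\Omega^S$ be the inverse of their sample covariance matrix.
2. For each $i$, choose $S_i\in\mathcal F$ containing $i$ to maximize $\widehat\Omega^{S_i}_{ii}$. Call the maximum $\omega_i$.
3. Return the pairs $\{i,j\}$ with $j\in S_i\setminus\{i\}$ and $|\widehat\Omega^{S_i}_{ij}|>\frac\kappa2\sqrt{\omega_i\omega_j}$.

**Theorem 1.** *Let $d+1\le r\le p$. For suitable $\mathcal F$ and $n$, Algorithm 1 learns $\mathcal G(p,d,\kappa,\Lambda)$ in time*
$$(9p/r)^{d+1}\,(p\kappa^{-1}\log\Lambda)^{O(1)}.$$
*In particular, every $r=p^{1-o(1)}$ is tractable.*

*Proof:* Put $\eta=\kappa^2/8$. We first show that relative accuracy $\eta$ is enough.

**Lemma 1.** *If $(1-\eta)\Omega^S\preceq\widehat\Omega^S\preceq(1+\eta)\Omega^S$ for all $S\in\mathcal F$, then steps 2 and 3 return $E$.*

*Proof:* Let $i\in S$. By (1), $\Omega^S_{ii}\le\Omega_{ii}$. If $S$ misses a neighbor $j$ of $i$, then taking $z$ supported on $\{i,j\}$ in (1) gives $\Omega^S_{ii}\le(1-\kappa^2)\Omega_{ii}$. If $S\supseteq N(i)$, the Schur complement formula gives $\Omega^S_{ij}=\Omega_{ij}$ for all $j\in S$.

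Since $(1+\eta)(1-\kappa^2)<1-\eta$, it follows that $S_i\supseteq N(i)$ and $|\omega_i/\Omega_{ii}-1|\le\eta$. For $j\in S_i$, the hypothesis then gives
$$|\widehat\Omega^{S_i}_{ij}-\Omega_{ij}|\le\eta\sqrt{\Omega^{S_i}_{ii}\Omega^{S_i}_{jj}}\le\eta\sqrt{\Omega_{ii}\Omega_{jj}}.$$
As $\eta\le\kappa/8$, the threshold separates edges from non-edges. ■

Partition $[p]$ into as few groups of size at most $\lfloor r/(d+1)\rfloor$ as possible. There are at most $3(d+1)p/r$ groups. Let $\mathcal F$ consist of the unions of $d+1$ groups, so that $|\mathcal F|\le(9p/r)^{d+1}$. By the standard concentration bound for Gaussian sample covariance matrices [19], $n=O((r+\log|\mathcal F|)/\eta^2)$ samples give the hypothesis of Lemma 1 with probability at least $2/3$. By (A3), it suffices to read $O(\log(p\Lambda/\kappa))$ bits of each observation. ■

For smaller $r$, Algorithm 1 also uses a great deal of data. The following crude bound, obtained by a standard volume argument, shows that this part of its cost is avoidable.

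**Proposition 1.** *If $r\ge d+1$ and time is unrestricted, an $r$-constrained algorithm can learn $\mathcal G(p,d,\kappa,\Lambda)$ from $(p\kappa^{-1}\log\Lambda)^{O(1)}$ scalar samples.*

*Proof:* Let $D=\binom{p+1}2$ and $\xi=\eta/(28D)$. Start with the convex body $\mathcal K=\{\Sigma':I/(2\Lambda)\preceq\Sigma'\preceq2I\}$. Repeat the following while some vector $w$ with at most $d+1$ nonzero entries satisfies
$$\max_{\mathcal K}w^\intercal\Sigma'w>(1+\eta)\min_{\mathcal K}w^\intercal\Sigma'w .$$
Measure the support of $w$ to obtain an estimate $\hat v$ of $v=w^\intercal\Sigma w$ with relative error at most $\xi$. Then intersect $\mathcal K$ with the slab $|w^\intercal\Sigma'w-\hat v|\le3\xi\hat v$.

All matrices between $(1-\xi)\Sigma$ and $(1+\xi)\Sigma$ survive, so $\mathcal K$ always contains an operator norm ball of radius $\xi/\Lambda$. In terms of the functional $w^\intercal\Sigma'w$, the slab has width at most $7\xi v$, while $\mathcal K$ has width at least $\eta v/2$. The volume of a convex body is at least $1/D$ times its width times its largest orthogonal section. Each round therefore at least halves the volume.

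Hence there are at most $D\log_2(2\Lambda/\xi)$ rounds, and polynomially many samples make all the estimates accurate with probability at least $2/3$. At termination, take any $\Sigma'\in\mathcal K$ and apply Lemma 1 to the matrices $\Sigma'(S)^{-1}$ with $|S|=d+1$. ■

## IV. The $r\le p^{1-\varepsilon}$ Case: Connection to Inconsistent Linear Systems

We now state our main result.

**Theorem 2.** *Assume rETH. For every $\varepsilon\in(0,1)$ and every integer $c\ge1$, there are constants $d$ and $c'$ such that no $\lfloor p^{1-\varepsilon}\rfloor$-constrained algorithm learns $\mathcal G(p,d,1/5,p^{c'})$ in time $p^c$ for all large $p$.*

Together with Theorem 1, this locates the threshold.

**Corollary 1.** *Assume rETH. A measurement size $r=p^{\alpha+o(1)}$ is tractable if and only if $\alpha=1$.*

The constant $c'$ has to grow with $c$, because one can estimate $\Sigma$ from pairs and invert it in time $(p\Lambda/\kappa)^{O(1)}$. We make no claim about the subclass of strongly faithful models studied in [1].

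Our proof gives $d=2^{\mathrm{poly}(c/\varepsilon)}$, so it does not determine how fast the exponent must grow with $d$. For small measurements we can determine this under the randomized Gap-ETH. This hypothesis asserts that exponential time is needed to distinguish satisfiable 3-CNF formulas from those in which every assignment violates some fixed fraction of the clauses; see [12].

**Theorem 3.** *Assume the randomized Gap-ETH, and fix an integer $\gamma\ge2$. For no computable $f$ does a $\gamma d$-constrained algorithm learn $\mathcal G(p,d,1/5,p^d)$ in time $f(d)p^{o(d)}$.*

Both proofs use a model with one variable for each equation of a linear system. Let $d_1$ be an absolute constant, to be fixed in Lemma 3. A *light system* consists of $p$ equations $Hy=g$ in at most $p$ unknowns, together with a set $J\subseteq[p]$ of *marked* equations, such that:

- $H$ has entries in $\{0,\pm1\}$, and $g\in\{0,1\}^p$;
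- $H$ has at most $3$ nonzero entries per row and at most $d_1$ per column;
- no two marked equations share an unknown.

A *$K$-witness* is a vector $y$ with $\|y\|_\infty\le p$ such that $Hy-g$ is the indicator vector of a subset of $J$ of size between $2$ and $K$. A set $S\subseteq[p]$ is *$\tau$-revealing* if
$$\min_y\|(Hy-g)_{S^c}\|_2\le\tau .$$
We always take $1/\tau\ge2$ to be an integer. Whether a given set is $\tau$-revealing can be decided in polynomial time by least squares.

**Problem 1** (Revealing set). *Given a light system that has a $K$-witness, find a $\tau$-revealing set of size at most $r$.*

**Lemma 2.** *Let $p$ be large and $r\ge K$. Suppose an $r$-constrained algorithm $\mathcal A$ learns $\mathcal G(p,K+3d_1,1/5,\Lambda)$ in time $T$, where $\Lambda\ge Tp^8/\tau^2$. Then Problem 1 can be solved with probability at least $1/2$ in time $(pT\log(1/\tau))^{O(1)}$.*

*Proof:* Let $y$ be a witness, $w=g-Hy$, and $\lambda=Tp^6/\tau^2$. Define
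$$\Omega=I+\lambda(HH^\intercal+ww^\intercal),\qquad \widetilde\Omega=I+\lambda(HH^\intercal+gg^\intercal).\tag{2}$$
The first matrix is sparse but unknown to us. The second may be dense, but we can compute it.

*The first model is in the class.* Its degree is at most $3d_1+K$. Its off-diagonal entries are integer multiples of $\lambda$, and its diagonal entries are at most $1+4\lambda\le5\lambda$. So (A2) holds with $\kappa=1/5$. Also $\Omega\succeq I$ and $\|\Omega\|\le1+\lambda(3d_1+K)\le\Lambda$.

For distinct $i,j\in J$ we have $\Omega_{ij}=\lambda w_iw_j$. The non-isolated vertices of the induced graph $G[J]$ therefore form the support of $w$, which is a revealing set of size at most $r$.

*The two models nearly agree on every set $S$ that is not revealing.* Let $v$ be the component of $g_{S^c}$ orthogonal to the range of the submatrix of $H$ with rows in $S^c$. Extend $v$ by zero on $S$, and put $u=v/\|v\|_2^2$. Then
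$$u_S=0,\qquad H^\intercal u=0,\qquad g^\intercal u=1,\qquad\|u\|_2<1/\tau .$$
The map $z\mapsto\tilde z=z-(y^\intercal H^\intercal z)u$ is a linear bijection, and it satisfies
$$\tilde z_S=z_S,\qquad H^\intercal\tilde z=H^\intercal z,\qquad g^\intercal\tilde z=w^\intercal z.$$
Since $\|y\|_2\le p^2$, we also have $\|\tilde z-z\|_2\le\beta\sqrt\lambda\,\|H^\intercal z\|_2$, where $\beta=1/(p\sqrt T)$. Thus the vectors
$$(z,\ \sqrt\lambda H^\intercal z,\ \sqrt\lambda\,w^\intercal z)\quad\text{and}\quad(\tilde z,\ \sqrt\lambda H^\intercal\tilde z,\ \sqrt\lambda\,g^\intercal\tilde z)$$
differ by at most $\beta$ times the norm of either one. Their squared norms are $z^\intercal\Omega z$ and $\tilde z^\intercal\widetilde\Omega\tilde z$. Minimizing as in (1) gives
$$(1+\beta)^{-2}\,\Omega^S\preceq\widetilde\Omega^S\preceq(1+\beta)^2\,\Omega^S .$$
Let $\theta_i$ be the eigenvalues of $\Sigma(S)\widetilde\Omega^S$. The Kullback–Leibler divergence between the two laws of $X_S$ is then
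$$\tfrac12\sum_i(\theta_i-1-\ln\theta_i)\le3p\beta^2=\frac3{pT}.\tag{3}$$

*The reduction.* Run $\mathcal A$ for at most $T$ steps. Whenever it requests a set $S$, test whether $S$ is revealing. If it is, stop and output $S$. Otherwise, answer with a sample of $X_S$ drawn under $\widetilde\Omega$. If $\mathcal A$ returns a graph $\widehat G$, output the non-isolated vertices of $\widehat G[J]$, provided that they form a revealing set of size at most $r$.

If the answers were drawn under $\Omega$, this procedure would succeed with probability at least $2/3$. It answers at most $T$ requests, none of them revealing. By (3) and the chain rule, the divergence between the two laws of the transcript is at most $3/p$. By Pinsker's inequality, their total variation distance is $o(1)$. Finally, the rounded Gaussian samples can be generated within total variation distance $1/100$ overall in the stated time. ■

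It is easier to construct hard systems if equations may be long and may carry weights. A *weighted system* is a list of linear equations with coefficients in $\{0,\pm1\}$, right-hand sides in $\{0,1\}$, and positive integer weights. It includes, for each unknown $x_v$, the marked equation $x_v=0$ with weight one. Its *size* is the sum over all equations of the weight times one plus the number of unknowns in the equation. We write $\mathrm{cost}_\tau(x)$ for the total weight of the equations that $x$ violates by more than $\tau$.

**Lemma 3.** *There are absolute integer constants $c_1,d_1$ with the following property. Given a weighted system of size $Z$ and any $p\ge c_1Z$, one can build in time $p^{O(1)}$ a light system with $p$ equations such that:*

*(a) if a $0/1$ vector with between $2$ and $K$ ones satisfies all unmarked equations of the weighted system, then the light system has a $K$-witness;*

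*(b) from any $\tau$-revealing set $S$, one can compute in polynomial time a vector $x$ with $\mathrm{cost}_{2p^2\tau}(x)\le c_1|S|$.*

*Proof:* There are constants $d_0,h_0>0$ such that, on any number of vertices, one can efficiently construct a graph of degree at most $d_0$ in which every set $U$ of at most half the vertices has at least $h_0|U|$ outgoing edges [17], [20].

Replace an equation of weight $W$ by $W$ copies. Give every occurrence of every unknown its own new unknown. On the occurrences of each $x_v$, place a graph as above, and add the equation $y-y'=0$ for each edge.

Replace each unmarked copy $\sum_{i=1}^u\pm y_i=b$ by the chain of equations $z_1=\pm y_1$, $z_i=z_{i-1}\pm y_i$, $z_u=b$, in new unknowns $z_i$. Leave marked equations, and equations without unknowns, as they are. Pad with equations $0=0$. The result is light with $d_1=d_0+2$. For (a), give each occurrence the value of its original unknown, and each $z_i$ the corresponding partial sum.

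For (b), compute values that satisfy all equations outside $S$ within $\tau$. Delete from each graph the edges whose equations lie in $S$, and let $x_v$ be the value at any vertex of a largest remaining component. All values in that component are within $p\tau$ of $x_v$. By expansion, at most $2|S|/h_0$ occurrences in total lie outside these components.

So all but $(1+2/h_0)|S|$ of the copies involve no such occurrence and have none of their equations in $S$. Each of these copies holds at $x$ within $p\tau+p^2\tau\le2p^2\tau$. ■

*Proof of Theorem 3:* Manurangsi [12, Corollary 4] proved the following under the randomized Gap-ETH. Given a set system of size $n$ in which some $k$ sets partition the universe, no algorithm finds a cover by $O(k)$ sets in time $F(k)n^{o(k)}$, for any function $F$.

Suppose the algorithm in Theorem 3 exists. Given such a set system with $k$ large, put $d=k+3d_1$ and $r=\gamma d$. Take one unknown $x_v$ for each set $v$. For each element, impose the equation that the unknowns of the sets containing it sum to $1$, with weight $c_1r+1$. Apply Lemma 3 with $p=\max\{c_1Z,\lceil f(d)\rceil\}$. The resulting light system has a $k$-witness.

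With $\tau=p^{-4}$ and $T=f(d)p^{o(d)}$, we have $Tp^8/\tau^2\le p^d$. Lemmas 2 and 3 then produce, in time $F(k)n^{o(k)}$, a vector $x$ with $\mathrm{cost}_{2/p^2}(x)\le c_1r$. This vector satisfies every element's equation within $2/p^2$, and at most $c_1r$ of its entries exceed $2/p^2$ in magnitude. The corresponding $O(k)$ sets must cover the universe, which is a contradiction. ■

Theorem 2 requires a far larger gap. The next proposition provides it, and is proved in Section V.

**Proposition 2.** *For all $\varepsilon,\theta\in(0,1)$, there are integers $K,a$ and a randomized algorithm with the following behavior. Given a 3-CNF formula $\varphi$ on $n$ variables, with $n$ large, it outputs in time $2^{\theta n}p^{O(1)}$ at most $2^{\theta n}$ light systems. Each has $p$ equations, where $n\le p\le2^{\theta n}$. With probability $1-o(1)$:*

*(a) if $\varphi$ is satisfiable, some system has a $K$-witness;*

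*(b) if $\varphi$ is unsatisfiable, no system has a $p^{-a}$-revealing set of size at most $p^{1-\varepsilon}$.*

*Proof of Theorem 2:* Apply Proposition 2 with $\theta$ a small multiple of $c_0/c$. Put $d=K+3d_1$ and $c'=c+2a+8$, and suppose that the algorithm in the theorem exists. Run the procedure of Lemma 2 twice on each system, with $T=p^c$ and $\tau=p^{-a}$. Declare $\varphi$ satisfiable if any run finds a revealing set of size at most $p^{1-\varepsilon}$.

The answer is correct with probability at least $3/4-o(1)$. The total time is $2^{\theta n}p^{O(c)}\le2^{c_0n}$, which contradicts rETH. ■

## V. Hard Linear Systems for Size Constrained Selection

We now prove Proposition 2. We first build a system for which, when $\varphi$ is unsatisfiable, the support of every approximate solution is at least a small power of the system's size. We then amplify this power to $1-\varepsilon$.

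Fix an integer $m\ge5/\theta$. Let $k=mh$ for an integer $h$, and put $t=\lceil32m^2\ln k\rceil$. Choose $h$ so large that $30t/(\varepsilon k)\le\theta$. These parameters are constants, and all asymptotics below refer to $n\to\infty$.

Add dummy variables so that $k^2$ divides $n$, and set
$$q=2^{n/k^2},\qquad s=\lfloor q^{1/(4m)}\rfloor,\qquad L=q^{2kt},\qquad\zeta=k^{-8}.$$
We view an assignment to $\varphi$ as a $k\times k$ matrix over $\mathbb F_q$, whose rows and columns are *words* in $\mathbb F_q^k$.

The main difficulty is that a real solution can use entries of opposite signs that cancel. To control this, we give each word a *color* with two components. The first is its syndrome in $\mathbb F_q^h$ for a Reed–Solomon code of length $k$ and distance $h+1$. The second is an independent, uniformly random element of $\mathbb F_q^h$.

Given a nonnegative weight function $w$ on words, order its support by decreasing weight, breaking ties in a fixed way. For a tuple $C\in[k]^t$, call a word in the support *masked* if it agrees with an earlier word on all coordinates in $C$. Notice that two distinct unmasked words cannot agree on $C$.

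**Lemma 4.** *With probability $1-o(1)$, the coloring has the following property. If $w$ is supported on at most $s$ words of one color and $C$ is uniform on $[k]^t$, then the expected total weight of the masked words is at most $\zeta\|w\|_1$.*

*Proof:* For a set $U$ of words, let $U_j$ be the set of their $j$-th entries. We claim that, with probability $1-o(1)$, every monochromatic $U$ of size $u\in[1,s]$ satisfies
$$\frac1k\sum_{j=1}^k(|U_j|-1)\ge\frac{u-1}{4m^2}.\tag{4}$$
This is trivial for $u=1$. For $2\le u\le4m$, two words of $U$ differ in more than $h$ places, so the left side exceeds $1/m$ and (4) holds.

Let $u>4m$, and list the words of a set that violates (4). There are $q^k\le q^{h(u-1)/4}$ choices for the first word. Each of the other $k(u-1)$ entries either repeats the corresponding entry of an earlier word or is new. This gives at most $u^{k(u-1)}\le q^{h(u-1)/4}$ patterns. There are $\sum_j(|U_j|-1)\le h(u-1)/4$ new entries, each with at most $q$ values.

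So at most $q^{3h(u-1)/4}$ sets of size $u$ violate (4). Each is monochromatic with probability at most $q^{-h(u-1)}$. A union bound proves the claim.

Now reveal the coordinates of $C$ one at a time, and partition $U$ by the entries revealed so far. By (4) applied to each class, the difference between $|U|$ and the number of classes shrinks in expectation by a factor of $1-1/(4m^2)$ per step. After $t$ steps, its expectation is at most $\zeta|U|$.

Taking $U$ to be the first $i$ words, we see that on average at most $\zeta i$ of them are masked. Let $w_1\ge w_2\ge\cdots$ be the weights, followed by zeros. Summation by parts bounds the expected masked weight by $\sum_i(w_i-w_{i+1})\zeta i=\zeta\|w\|_1$. ■

Assume from now on that the coloring has this property. A *guess* prescribes a color for each row and each column of the matrix. There are $q^{4hk}=2^{4n/m}$ guesses, and we will output one light system for each.

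Fix a guess. For a tuple $R\in[k]^t$ of row indices, a *label* is a filling of the rows that occur in $R$. It is *admissible* if these rows have their prescribed colors and satisfy every clause whose variables lie within them. Labels of a tuple $C\in[k]^t$ of column indices are defined in the same way, except that admissibility refers only to colors.

Take one real unknown for each label of each tuple, and let inadmissible labels appear in no equation. Write $\mu_R$ and $\nu_C$ for the vectors of unknowns of admissible labels. For a pair $(R,C)$, let $\pi=\pi_{RC}$ add up the entries whose labels have the same restriction to the submatrix $R\times C$. The equations are
$$\textstyle\sum\mu_R=1,\qquad\sum\nu_C=1,\qquad\pi\mu_R=\pi\nu_C\qquad\text{for all }R,C.\tag{5}$$

Denote this system by $Ax=b$. For large $n$, the numbers of rows, columns and nonzero entries of $A$ are all at most $L$. If a satisfying assignment has the guessed colors, its restrictions give a $0/1$ solution $x^\star$ with $2k^t$ ones.

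**Lemma 5.** *If $\varphi$ is unsatisfiable and $\|Ax-b\|_\infty\le L^{-2}$, then more than $s$ entries of $x$ exceed $L^{-2}$ in magnitude.*

*Proof:* Suppose not. Set the entries of magnitude at most $L^{-2}$ to zero. Then $x$ has at most $s$ nonzero entries, and $\|Ax-b\|_1\le2/L$. In particular, $\|\mu_R\|_1,\|\nu_C\|_1\ge1/2$. Define the probability distributions
$$P_R=|\mu_R|/\|\mu_R\|_1,\qquad Q_C=|\nu_C|/\|\nu_C\|_1 .$$

*These distributions are nearly consistent.* Fix $R$, and weight the values of each row in $R$ by their law under $P_R$. Call a label in the support *clean* for $C$ if none of its rows is masked. Let $\alpha_{RC}$ be the $P_R$-probability of the labels that are not clean. By Lemma 4, $\mathbb E_C\,\alpha_{RC}\le t\zeta$.

Distinct clean labels have distinct restrictions to $R\times C$. Each coordinate of $\pi\mu_R$ thus receives at most one clean label, and the triangle inequality gives
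$$\big\|\,\pi|\mu_R|-|\pi\mu_R|\,\big\|_1\le2\alpha_{RC}\|\mu_R\|_1 .$$
Symmetrically, the same bound holds for $\nu_C$ with a quantity $\alpha'_{RC}$ that satisfies $\mathbb E_R\,\alpha'_{RC}\le t\zeta$. Since $\|\pi\mu_R-\pi\nu_C\|_1\le2/L$, we obtain
$$\big\|\,\pi|\mu_R|-\pi|\nu_C|\,\big\|_1\le2\alpha_{RC}\|\mu_R\|_1+2\alpha'_{RC}\|\nu_C\|_1+2/L.$$
For nonnegative vectors $f,f'$, the total variation distance between their normalizations is at most $\|f-f'\|_1/\max(\|f\|_1,\|f'\|_1)$. Therefore
$$\mathbb E_{R,C}\,\mathrm{TV}(\pi P_R,\pi Q_C)\le4t\zeta+4/L.\tag{6}$$

*They yield a satisfying assignment.* For each triple $I\in[k]^3$, choose among the tuples beginning with $I$ a tuple $R_I$ that minimizes $\mathbb E_C\,\mathrm{TV}(\pi P_{R_I},\pi Q_C)$. By (6), these minima sum to at most $k^3(4t\zeta+4/L)$.

For each row $i$, let $w^{(i)}$ be the sum, over the triples $I$ containing $i$, of the law of row $i$ under $P_{R_I}$. Each $w^{(i)}$ is supported on at most $s$ words of one color, and $\sum_i\|w^{(i)}\|_1\le3k^3$.

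Draw $C$ uniformly and then a label $z\sim Q_C$. For each $I$, draw a label $\sigma^I$ whose law given $C$ is $P_{R_I}$, coupled with $z$ so as to maximize the probability that they agree on $R_I\times C$. Consider two bad events:

- some $\sigma^I$ disagrees with $z$;
- for some $I$ and some $i\in I$, row $i$ of $\sigma^I$ is masked with respect to $w^{(i)}$.

By the choice of $R_I$ and by Lemma 4, their total probability is at most $k^3(4t\zeta+4/L+3\zeta)$. This is less than $1$, since $t\le k$.

Fix an outcome in which neither event occurs. If $i$ belongs to both $I$ and $I'$, then the $i$-th rows of $\sigma^I$ and $\sigma^{I'}$ are unmasked, and both agree with $z$ on $C$. So they are equal. These common rows define an assignment. Every clause lies within some triple $I$, and $\sigma^I$ is admissible, so the assignment satisfies $\varphi$. This is a contradiction. ■

We next amplify the gap by making each nonzero entry demand solutions to further copies of (5). Giving every entry its own copies would make the system too large, so the copies are shared.

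Let $\rho=\lfloor s/2\rfloor$, let $\ell$ be the least integer with $\rho^\ell\ge L^{7/\varepsilon}$, and put $p=L^6\rho^\ell$. Since $\log L/\log\rho\to8mkt$, we have $\ell\le\ell_0$ for an integer $\ell_0$ independent of $n$. Moreover,
$$L^{7/\varepsilon}\le p\le L^{14/\varepsilon}=2^{28tn/(\varepsilon k)}.\tag{7}$$

The weighted system has layers $0,\dots,\ell-1$. Each layer consists of *blocks* $B$, and each block has its own vector $x_B$ of unknowns, indexed by the columns of $A$. Let $V_j$ be the set of unknowns in the layers below $j$.

- Layer $0$ has one block, with demand $D_B(x)=1$.
- Layer $j\ge1$ has seven groups of $M_j=L^2\rho^{j+1}$ blocks. Each $v\in V_j$ independently picks a uniformly random block from each group. The demand $D_B(x)$ is the sum of the unknowns that pick $B$.
- Each block of layer $j$ carries the equations $Ax_B=D_B(x)\,b$, each with weight $2\rho^{\ell-j}$.
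- Each unknown has its marked equation, with weight one.

The set of unknowns does not depend on the guess, and we use the same random picks for all guesses.

For large $n$ we have $|V_j|\le LM_j$. The unmarked equations of layer $j$ therefore contribute at most $21L^2M_j\cdot2\rho^{\ell-j}\le42p/L$ to the size. Layer $0$ and the marked equations contribute less. The total size is $O(p/L)$, so Lemma 3 applies with this $p$.

For $U\subseteq V_j$, let $\Gamma(U)$ be the set of blocks of layer $j$ picked by members of $U$. With probability $1-o(1)$, in every layer,
$$|\Gamma(U)|\ge5|U|\qquad\text{whenever }|U|\le\rho^{j+1}.\tag{8}$$
Indeed, if (8) fails for a set of size $u$, then at least $2u$ of its $7u$ picks repeat earlier ones. The probability that this happens for some set is at most
$$\sum_{u=1}^{\rho^{j+1}}\Big(\frac{eLM_j}{u}\Big)^u2^{7u}\Big(\frac u{M_j}\Big)^{2u}\le\sum_{u\ge1}\Big(\frac{2^7e}{L}\Big)^u=o(1).$$

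**Lemma 6.** *Put $\tau_j=p^{-4j}$. If $\varphi$ is unsatisfiable and (8) holds, then $\mathrm{cost}_{\tau_\ell}(x)\ge\rho^\ell$ for every $x$.*

*Proof:* Suppose $\mathrm{cost}_{\tau_\ell}(x)<\rho^\ell$. Call a block *broken* if one of its equations $Ax_B=D_B(x)b$ is violated by more than $\tau_\ell$. By the choice of weights, layer $j$ has fewer than $\rho^j/2$ broken blocks. In particular, layer $0$ has none.

We show by induction on $j=1,\dots,\ell$ that at least $\rho^j$ unknowns in $V_j$ exceed $\tau_j$ in magnitude. For $j=\ell$, their marked equations contradict the assumed cost. For $j=1$, the statement follows from Lemma 5.

Assume it for some $j<\ell$, and let $U=\{v\in V_j:|x_v|>\tau_{j+1}\}$. If $|U|\ge\rho^{j+1}$ we are done, so we may assume that (8) applies to all subsets of $U$. Let $x_U$ be $x$ with the entries outside $U$ set to zero. Let $\mathcal B$ be the set of blocks of layer $j$ with $|D_B(x_U)|>\tau_j/p$. We claim that $|\mathcal B|\ge\rho^j$.

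Let $U_0$ be a largest subset of $U$ with $|\Gamma(U_0)\setminus\mathcal B|\le4|U_0|$. By (8), $|U_0|\le|\mathcal B|$. Call a block of layer $j$ *free* if it lies outside $\mathcal B\cup\Gamma(U_0)$. By maximality, every $U'\subseteq U\setminus U_0$ picks at least $4|U'|$ free blocks.

Order $U\setminus U_0$ by decreasing $|x_v|$, and let $f_v$ be the number of free blocks that $v$ is the first to pick. The first $i$ of the numbers $f_v$ sum to at least $4i$, so summation by parts gives $\sum f_v|x_v|\ge4\sum|x_v|$. In each free block, bound the demand below by its first term minus all the others. This gives
$$\tau_j\ \ge\sum_{B\text{ free}}|D_B(x_U)|\ \ge\sum_{v\in U\setminus U_0}\big(f_v-(7-f_v)\big)|x_v|\ \ge\sum_{v\in U\setminus U_0}|x_v| .$$
Every unknown of $V_j$ that exceeds $\tau_j$ in magnitude therefore lies in $U_0$. Hence $|\mathcal B|\ge|U_0|\ge\rho^j$, as claimed.

For $B\in\mathcal B$ we have $|D_B(x)|\ge\tau_j/p-p\tau_{j+1}\ge L^2\tau_{j+1}$. If $B$ is not broken, Lemma 5 applies to $x_B/D_B(x)$. It shows that more than $s\ge2\rho$ entries of $x_B$ exceed $\tau_{j+1}$ in magnitude. At least $\rho^j/2$ blocks of $\mathcal B$ are not broken, which completes the induction. ■

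*Proof of Proposition 2:* For each guess, output the light system that Lemma 3 builds from the weighted system above. The bounds on the number of systems, on $p$, and on the running time follow from (7) and the choice of $m$ and $k$.

Suppose $\varphi$ is satisfiable. Fix a satisfying assignment and take the guess given by its colors. Layer by layer, set $x_B=D_B(x)\,x^\star$. This satisfies all unmarked equations. The number of nonzero entries starts at $2k^t$ and grows by a factor of at most $1+14k^t$ per layer, so it is at most $K=(16k^t)^{\ell_0}$.

The nonzero entries in $V_j$ are determined before the picks for layer $j$ are made. Since there are boundedly many of them, with probability $1-o(1)$ no two pick the same block. Then $x$ is a $0/1$ vector, and Lemma 3(a) gives a $K$-witness.

Suppose $\varphi$ is unsatisfiable, and put $a=4\ell_0+3$, so that $2p^{2-a}\le\tau_\ell$. With probability $1-o(1)$, the conclusion of Lemma 4 and the bound (8) both hold. Then, for every guess, Lemmas 3(b) and 6 show that every $p^{-a}$-revealing set $S$ satisfies
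$$|S|\ge\rho^\ell/c_1>p/L^7\ge p^{1-\varepsilon},$$
where the last inequality follows from (7). ■
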